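# Generalized Jeffreys's Bayes factor without approximation: Exact priors for *t*- and *F*-tests, and a lower bound for the signed-rank test

Claude

*Autonomous unpublished manuscript*

## Abstract

The statistic $\mathit{eJAB}$ of Velidi et al. approximates a Bayes factor from a $p$-value, a sample size $n$, and a dimension $q$. We ask how small its error can be when the prior is free to vary. For two-sided $t$-tests and $F$-tests in normal linear models, the error can be zero. With the usual improper prior on nuisance parameters, $\mathit{eJAB}$ equals the Bayes factor for every dataset under a unique proper mixture of Zellner $g$-priors. The mixture depends only on $n$, $q$, and the residual degrees of freedom. Conversely, the only functions of $p$ with such a representation for all residual degrees of freedom are averages of $\mathit{eJAB}$ over $n$. For the Wilcoxon signed-rank test, we prove a worst-case lower bound over all priors on continuous sampling distributions. For large $n$, some sample on which $\mathit{eJAB}$ favors the null has a signed-rank Bayes factor that differs from it by a factor of at least $n^c$, where $c>0$ is an absolute constant.

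&nbsp;

Published studies often report little more than a $p$-value and a sample size. Jeffreys's approximation converts these two numbers into a Bayes factor [1, 2]. Velidi et al. [3] extend it to $q$-dimensional tests and prove model-selection consistency. They derive their formula, $\mathit{eJAB}$, from a Gaussian approximation with a data-centered prior, and they examine its finite-sample accuracy by simulation. This leaves open how close $\mathit{eJAB}$ comes to the Bayes factor of a prior chosen before the data are seen.

With known variance, $\mathit{eJAB}$ is algebraically a chi-squared Bayes factor of the form in [4]. For $q=1$, Bickel [5] obtains the formula as a small-sample correction to the Bayesian information criterion. Aust, Pawel, and Wagenmakers [6] compute the error of Jeffreys's approximation for a normal estimate with known standard error, and assess it empirically for $t$-tests. When the variance is unknown, mixtures of $g$-priors give exact Bayes factors [7], sometimes in closed form [8]. Those formulas depend on the residual degrees of freedom, and Held and Ott [9] find that the largest evidence attainable from a given $p$-value grows as the sample shrinks. Bayes factors for rank tests are constructed in [10, 11].

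Our question differs from that of $p$-value calibration [12, 13], which allows an alternative density for $p$ to be specified directly. Here the alternative must arise from a prior in the sampling model that produced the $p$-value. This requirement turns out to separate the $t$-test from the signed-rank test.

We obtain three results. First, we construct the prior that makes $\mathit{eJAB}$ exact in any normal linear model. More generally, we determine when a $g$-prior formula for one $F$-test is an exact Bayes factor for another. Second, we show that exactness under mixtures of $g$-priors for all residual degrees of freedom characterizes $\mathit{eJAB}$ up to averaging. Third, for the signed-rank test, we find the order of the smallest worst-case error that any prior can achieve.

## 1 Methodology

Consider the full-rank model $\boldsymbol y=\mathbf X_0\boldsymbol\gamma+\mathbf X_1\boldsymbol\theta+\sigma\boldsymbol\varepsilon$ with independent standard normal errors. Without loss of generality, $\mathbf X_0^\top\mathbf X_1=\mathbf 0$. We test $\mathcal H_0:\boldsymbol\theta=\mathbf 0$ using the $F$-statistic with $q$ and $\nu\geqslant1$ degrees of freedom. This covers two-sided $t$-tests, linear regression, analysis of variance (ANOVA), and repeated-measures ANOVA with fixed participant effects.

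Both hypotheses use the nuisance prior $d\boldsymbol\gamma\,d\sigma/\sigma$. Under $\mathcal H_1$, the standardized effect $\boldsymbol\xi=(\mathbf X_1^\top\mathbf X_1)^{1/2}\boldsymbol\theta/\sigma$ has a proper prior that does not involve $(\boldsymbol\gamma,\sigma)$. We write $\nu=\infty$ when $\sigma$ is known. With $Q$ denoting a quantile function, put
$$
\alpha=\frac q2,\qquad\beta=\frac\nu2,\qquad x=\frac{qF}{qF+\nu}=Q_{\operatorname{Beta}(\alpha,\beta)}(1-p),\qquad W=Q_{\chi^2_q}(1-p).
$$
The $g$-prior $\boldsymbol\xi\sim\mathcal N_q(\mathbf 0,g\mathbf I)$ gives the Bayes factor [4, 7]
$$
B_{q,\nu}(p;g)=(1+g)^{-\alpha}\Big(1-\frac{gx}{1+g}\Big)^{-\alpha-\beta},\qquad
B_{q,\infty}(p;g)=(1+g)^{-\alpha}\exp\Big\{\frac{gW}{2(1+g)}\Big\}.
$$
Under this prior, $F$ is distributed as $1+g$ times a central $F$ variable, and $B_{q,\nu}(\cdot\,;g)$ is the density of $p$. The formula of [3] is
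$$
\mathit{eJAB}_{10}(p,n,q)=n^{-1/2}\exp\big\{\tfrac12(1-n^{-1/q})W\big\}=B_{q,\infty}(p;n^{1/q}-1).\tag{1}
$$
In this section $n$ is a real number, so any convention for the effective sample size is allowed.

**Definition 1.1.** A function $\psi$ on $(0,1)$ is *exact for* $(q,\nu)$ if some proper prior on $\boldsymbol\xi$ gives $\mathit{BF}_{10}=\psi(p)$ for every dataset with $0<p<1$. It is *$g$-exact* if this prior can be taken to be a mixture of $g$-priors, so that
$$
\psi(p)=\int B_{q,\nu}(p;g)\,\Pi(dg)
$$
for a probability measure $\Pi$ on $[0,\infty)$.

The construction rests on two lemmas, proved in *Appendix A*. The first concerns the map between statistics that have the same $p$-value but different residual degrees of freedom. Let $G_b$ be the distribution function of $-\ln(1-X)$ for $X\sim\operatorname{Beta}(\alpha,b)$. Let $G_\infty$ be the $\operatorname{Gamma}(\alpha,1)$ distribution function.

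**Lemma 1.2.** Let $\alpha,\beta\geqslant1/2$. On $(0,\infty)$, define
$$
Y_b=(\alpha+b)\,G_b^{-1}\circ G_\beta\quad(\beta<b<\infty),\qquad Y_\infty=G_\infty^{-1}\circ G_\beta.
$$
For $\beta<b\leqslant\infty$, the function $Y_b$ extends holomorphically to $|\operatorname{Im}w|<\pi$. The extension is real on $\mathbb R$, vanishes at $0$, and satisfies
$$
0\leqslant\operatorname{Im}Y_b(w)\leqslant(\alpha+\beta)\operatorname{Im}w\qquad\text{for }0\leqslant\operatorname{Im}w<\pi.
$$

**Lemma 1.3.** Let $f$ be holomorphic on $\mathbb C\setminus[1,\infty)$ and positive on $(-\infty,1)$. Suppose that $f(0)=1$ and that $\operatorname{Im}f\geqslant0$ on the upper half-plane. Then, for each $\kappa\geqslant1$, there is a probability measure $\mu$ on $[0,1]$ such that
$$
f(x)^\kappa=\int(1-sx)^{-\kappa}\,\mu(ds).
$$

**Theorem 1.4.** Let $q,q'$ be positive integers, $\nu,\nu'\in\{1,2,\dots,\infty\}$, and $g'>0$. Then $\psi=B_{q',\nu'}(\cdot\,;g')$ is exact for $(q,\nu)$ if and only if
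$$
q'=q\quad\text{and}\quad\nu\leqslant\nu'.
$$
In that case it is $g$-exact, with a unique mixing measure. In particular, for every $n>1$, $q$, and $\nu$, there is a unique probability measure $\Pi_{n,q,\nu}$ on $(0,\infty)$ such that
$$
\mathit{eJAB}_{10}(p,n,q)=\int B_{q,\nu}(p;g)\,\Pi_{n,q,\nu}(dg)\qquad\text{for all }p\in(0,1).
$$

*Proof*:

**Existence.** Let $q'=q$. The case $\nu=\nu'$ is immediate, so assume $\nu<\nu'$. Put $\kappa=\alpha+\beta\geqslant1$, $b=\nu'/2$, and $s'=g'/(1+g')$.

The principal branch $w=-\ln(1-x)$ maps $\mathbb C\setminus[1,\infty)$ onto the strip of Lemma 1.2, and the upper half-plane onto its upper half. Matching $p$-values gives $\psi=(1+g')^{-\alpha}e^{H(x)}$, where
$$
H(x)=\begin{cases}s'\,Y_\infty(w),&b=\infty,\\[3pt]-(\alpha+b)\ln\big(1-s'+s'e^{-Y_b(w)/(\alpha+b)}\big),&b<\infty.\end{cases}
$$
Adding a positive number to a point of $\mathbb C\setminus(-\infty,0]$ moves its argument toward zero. In both cases, therefore, $H$ is holomorphic and
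$$
0\leqslant\operatorname{Im}H(x)\leqslant\operatorname{Im}Y_b(w)<\kappa\pi\qquad\text{for }\operatorname{Im}x>0.
$$
Moreover, $H$ is real on $(-\infty,1)$ and $H(0)=0$. Lemma 1.3 applies to $f=e^{H/\kappa}$ and yields
$$
e^{H(x)}=\int_{[0,1]}(1-sx)^{-\kappa}\,\mu(ds).\tag{2}
$$

Under $\mathcal H_0$, we have $\mathbb E\,\psi(p)=1$ and $\mathbb E(1-sx)^{-\kappa}=(1-s)^{-\alpha}$, the latter being infinite at $s=1$. Taking expectations in (2) shows that $\mu(\{1\})=0$ and that
$$
(1+g')^{-\alpha}(1-s)^{-\alpha}\,\mu(ds)
$$
is a probability measure. Its image under $g=s/(1-s)$ is the required $\Pi$.

**Uniqueness.** Under any mixing measure that represents $\psi$, the $p$-value has density $\psi$. Also, $\ln F$ is distributed as $\ln(1+g)+\ln F_0$, with $F_0$ central and independent of $g$. The characteristic function of $\ln F_0$ is a nonzero multiple of $\Gamma(\alpha+it)\Gamma(\beta-it)$, with the second factor omitted when $\nu=\infty$. It never vanishes, so $\Pi$ is determined by
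$$
\int(1+g)^{it}\,\Pi(dg)=\frac{\int_0^1Q_{F_{q,\nu}}(1-p)^{it}\,\psi(p)\,dp}{\int_0^1Q_{F_{q,\nu}}(1-p)^{it}\,dp},\qquad t\in\mathbb R.\tag{3}
$$

**No atom at zero for eJAB.** Take $\nu<\nu'=\infty$. The identity $G_\infty(Y_\infty(w))=G_\beta(w)$ continues through the upper half-strip to $w<0$. There $|G_\beta(w)|$ is proportional to $\int_0^{|w|}(e^t-1)^{\alpha-1}e^{\beta t}\,dt$, which diverges as $w\to-\infty$. Thus $H$ is unbounded as $x\to-\infty$. By (2), $e^{H(x)}$ decreases to $\mu(\{0\})$ in this limit, so $\mu(\{0\})=0$.

**Necessity.** A Bayes factor that depends only on $p$ is unchanged when its prior is averaged over rotations of $\boldsymbol\xi$. Integrating out the nuisance parameters then gives the noncentral beta expansion
$$
\psi(p)=\sum_{k\geqslant0}c_kx^k,\qquad c_k=\frac{(\alpha+\beta)_k}{(\alpha)_k\,k!}\,\mathbb E\big[e^{-\lambda}\lambda^k\big],\qquad\lambda=\frac{\|\boldsymbol\xi\|^2}2,
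$$
where $(\cdot)_k$ is the rising factorial. For $\nu=\infty$, replace $x$ by $W/2$ and omit $(\alpha+\beta)_k$. Since $\psi$ is not constant, $c_1>0$.

As $p\to1$, the expansion gives $\psi(p)-\psi(1^-)\asymp(1-p)^{2/q}$. The definition of $\psi$ gives the order $(1-p)^{2/q'}$, so $q=q'$.

Now suppose $\nu>\nu'$. Then $\nu'$ is finite, $\psi$ is bounded, and $\psi(0^+)-\psi(p)\asymp p^{2/\nu'}$ as $p\to0$. If $\nu=\infty$, boundedness contradicts $\psi\geqslant c_1W/2$. If $\nu<\infty$, then
$$
\psi(0^+)-\psi(p)\geqslant c_1(1-x)\asymp p^{2/\nu},
$$
which is of larger order than $p^{2/\nu'}$. This is again a contradiction. $\blacksquare$

The next theorem shows that the construction reaches no other formula free of $\nu$, apart from averages.

**Theorem 1.5.** Fix $q$. For a function $\psi$ on $(0,1)$, the following are equivalent:

- (i) $\psi$ is $g$-exact for $(q,\nu)$ for every finite $\nu$;
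- (ii) $\psi$ is $g$-exact for $(q,\nu)$ for infinitely many $\nu$;
- (iii) $\psi(p)=\int\mathit{eJAB}_{10}(p,N,q)\,\Lambda(dN)$ for a probability measure $\Lambda$ on $[1,\infty)$.

*Proof*:

Assume (iii), and let $\Pi_{1,q,\nu}$ be the point mass at zero. By (3), $\Pi_{N,q,\nu}$ is weakly continuous in $N$. Averaging it over $\Lambda$ proves (i), which implies (ii).

Assume (ii). For each such $\nu$, let $C_\nu=1+g$ follow the mixing measure, and let $p$ have density $\psi$. Then
$$
q\,Q_{F_{q,\nu}}(1-p)\overset D=C_\nu\cdot qF_0,
$$
with independent factors on the right. As $\nu\to\infty$, the left side converges to $W$ and $qF_0\overset D\to\chi^2_q$. Hence $(C_\nu)$ is tight. A subsequential limit gives $W\overset D=C\chi^2_q$ with an independent $C\geqslant1$.

By (1), the density of $p$ is therefore $\mathbb E\,\mathit{eJAB}_{10}(p,C^q,q)$. This function is monotone and finite almost everywhere, so it is finite and continuous on $(0,1)$. Since $\psi$ is also continuous, the two agree everywhere. $\blacksquare$

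**Remark 1.6.** Theorem 1.4 writes $B_{q,\nu'}(p;g')$ as an average of values $B_{q,\nu}(p;g)$ whenever $\nu\leqslant\nu'$. Thus $\sup_gB_{q,\nu}(p;g)$ is nonincreasing in $\nu$, for every $q$ and $p$. The sample-size effect described in [9] is a consequence of the fact that the whole sets of $g$-exact functions are nested.

**Remark 1.7.** For $q=2$, the prior is elementary. Here $p=(1-x)^{\nu/2}$ and $W=-2\ln p$, and Euler's integral gives
$$
\frac g{1+g}\sim\operatorname{Beta}\Big(\frac\nu2\big(1-n^{-1/2}\big),\ \frac\nu2\,n^{-1/2}\Big).
$$
This prior is of the type used by Maruyama and George [8], and the resulting Bayes factor is a beta density in $p$, as in [12]. For general $q$, the prior is specified by (3).

**Remark 1.8.** Consider the one-sample $t$-test, with $\nu=n-1$ and effect size $\delta=\xi/\sqrt n$. Under the exact prior,
$$
\ln(1+\delta^2)\overset D\to\chi^2_1\qquad\text{as }n\to\infty.
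$$
To see this, let $w=\ln(1+t^2/\nu)$. Its null density has an increasing ratio to the gamma density with shape $1/2$ and rate $\nu/2$. It has a decreasing ratio to the one with rate $(\nu-1)/2$. Hence $(\nu-1)w\leqslant W\leqslant\nu w$; see [14] for sharper bounds. Under the exact prior, $W\sim n\chi^2_1$, so $w\overset D\to\chi_1^2$. The claim follows because $t/\sqrt\nu-\delta\to0$ in probability.

The limiting prior has the standard normal height at zero, but its tail is $\mathbb P(|\delta|>u)\sim1/(u\sqrt{\pi\ln u})$. It is therefore within a logarithmic factor of a Cauchy tail, although $\mathit{eJAB}$ was derived from a normal prior.

## 2 Lower Bounds Outside the Normal Linear Model

### 2.1 The Wilcoxon Signed-Rank Test

Let $X_1,\dots,X_n$ be independent with a common atomless law $P$. List their signs in increasing order of $|X_i|$ to obtain a word $e\in\{-1,1\}^n$. The standardized signed-rank statistic is
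$$
Z(e)=\sigma_n^{-1}\sum_iie_i,\qquad\sigma_n^2=\sum_ii^2.
$$
Under the null hypothesis of symmetry about zero, $e$ is uniform. A prior $\Pi$ on atomless laws therefore has the signed-rank Bayes factor
$$
\mathit{BF}_{10}(e)=\int b_P(e)\,\Pi(dP),\qquad b_P(e)=2^nP^n(e).
$$
We take $q=1$ and a two-sided $p$-value, computed either exactly or by the normal approximation.

The lower bound uses words made of a few long runs. A *pattern* consists of points $0=t_0<\dots<t_r=1$ and alternating signs $s_1,\dots,s_r$, where $r\leqslant4$ and $\ell_j=t_j-t_{j-1}\geqslant1/20$. Set $k_0=0$, $k_r=n+1$, and $k_j=\lceil nt_j\rceil$ otherwise. The words of the pattern have $e_i=s_j$ for $k_{j-1}<i<k_j$, with the other $r-1$ signs free. Let $\bar b_P$ be the average of $b_P$ over these $2^{r-1}$ words.

Let $U_i$ be the uniform variable obtained by applying the distribution function of $|X_1|$ to $|X_i|$. Define
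$$
M(t)=\mathbb E[\operatorname{sgn}(X_1);\,U_1\leqslant t],\qquad\widetilde M(t)=\mathbb E\,M\big(U_{(\lceil nt\rceil)}\big)\quad(0<t<1),
$$
and set $\widetilde M(0)=0$ and $\widetilde M(1)=M(1)=\mathbb E\operatorname{sgn}(X_1)$.

**Lemma 2.1.** Let $P$ and $\eta>0$ depend on $n$, with $\eta\to0$, $n\eta^2\to\infty$, and $\sup|M|=O(\eta)$. Put $\Delta_j=\widetilde M(t_j)-\widetilde M(t_{j-1})$. Then, uniformly over patterns,
$$
\frac1n\ln\bar b_P\geqslant\sum_js_j\Delta_j-\frac12\sum_j\frac{\Delta_j^2}{\ell_j}-o(\eta^2).
$$
The proof is in *Appendix A*.

**Theorem 2.2.** There are absolute constants $c>0$ and $n_0$ such that, for all $n\geqslant n_0$, all $L\in[\ln n,n]$, and every prior $\Pi$ on atomless laws,
$$
\max_{e:\ W(e)\leqslant L}\big|\ln\mathit{BF}_{10}(e)-\ln\mathit{eJAB}_{10}(e)\big|\geqslant cL.
$$
The prior may depend on $n$ and $L$.

*Proof*:

Suppose the statement fails. Along a sequence with $n\to\infty$, there are then priors whose maximal error $\epsilon$ is $o(L)$. Replacing $L$ by $\max(\ln n,\sqrt{\epsilon L})$, we may also assume $L=o(n)$. Define $\eta$ by $L=100n\eta^2$, and put $\mu=\sqrt n\,\Pi$.

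Uniformly over $Z^2\leqslant L/2$, we have $W=Z^2+o(L)$. For the normal approximation, $W=Z^2$. For the exact $p$-value, the expansion $\ln\mathbb E_0e^{tZ}=t^2/2+O(t^4/n)$ and the Gärtner–Ellis theorem give $\ln p=-Z^2/2+o(L)$, with uniformity following from monotonicity. Consequently,
$$
\int b_P(e)\,\mu(dP)=\exp\{Z(e)^2/2+o(L)\}\qquad\text{uniformly over }Z(e)^2\leqslant L/2.\tag{4}
$$

**Step 1: An event that the prior must support.** Let $R$ make the signs independent with means $\tanh(2\eta i/n)$. Put $\zeta=2\eta\sigma_n/n$, so that $\zeta^2\sim4n\eta^2/3$. The density of $R$ with respect to the null law is
$$
\exp\{\zeta Z-\zeta^2/2+O(n\eta^4)\}\leqslant\exp\{Z^2/2+o(L)\}.
$$
If $\omega_n\to0$ slowly enough, the inequalities of Chebyshev and Kolmogorov give $R(A)\to1$ for
$$
A=\Big\{Z^2\leqslant L/2,\quad\Big|\sum_ie_i-n\eta\Big|\leqslant\omega_nn\eta,\quad\max_k\Big|\sum_{i\leqslant k}e_i\Big|\leqslant2n\eta\Big\}.
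$$
By (4), it follows that $\int P^n(A)\,\mu(dP)\geqslant e^{-o(L)}$.

**Step 2: Reduction to one law.** Describe a pattern by its interior *cuts* $v_j=t_j^2$, and call $d=\sum_js_j(t_j^2-t_{j-1}^2)$ its *balance*. Its words satisfy $Z^2=3nd^2/4+O(1)$.

Let $\mathcal D$ consist of the multiples of $\eta/10$ in $[-8\eta,8\eta]$. For $d\in\mathcal D$ and $v\in[1/5,3/10]$, the following two patterns have balance $d$:
$$
(+,-,+)\text{ with cuts }\big(v+\tfrac d2,\ v+\tfrac12\big),\qquad(-,+,-)\text{ with cuts }\big(v-\tfrac d2,\ v+\tfrac12\big).\tag{5}
$$
Their words have $Z^2\leqslant48n\eta^2+O(1)\leqslant L/2$. Let $\Phi_d(P)$ be $e^{-3nd^2/8}$ times the average of $\bar b_P$ over the two patterns and over uniform $v$.

Let $\mathcal B$ be the set of words with at most three sign changes and $Z^2\leqslant L/2$. It has at most $n^3$ elements. By (4), the function
$$
\Phi(P)=n^{-1/2}+n^{-3}\sum_{e\in\mathcal B}b_P(e)e^{-Z(e)^2/2}+\sum_{d\in\mathcal D}\Phi_d(P)
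$$
satisfies $\int\Phi\,d\mu\leqslant e^{o(L)}$. Comparing with Step 1, we can choose for each $n$ a law $P$ with
$$
\Phi(P)\leqslant e^{o(L)}P^n(A).\tag{6}
$$

Fix this law and put $a=M(1)$. Since $\ln n\leqslant L$, the first term of $\Phi$ gives $P^n(A)\geqslant e^{-51n\eta^2}$. For each $t$, the sum $\sum_i\operatorname{sgn}(X_i)\mathbf 1\{U_i\leqslant t\}$ has mean $nM(t)$ and is a partial sum of $e$. Hoeffding's inequality gives
$$
P^n(A)\leqslant e^{-n(|M(t)|-2\eta)_+^2/2},\qquad P^n(A)\leqslant e^{-n(|a-\eta|-\omega_n\eta)_+^2/2}.
$$
Hence $\sup|M|\leqslant13\eta$ and $|a|\leqslant12\eta$, so Lemma 2.1 applies. The other terms in (6) yield
$$
b_P(e)\leqslant e^{O(L)}\quad(e\in\mathcal B),\qquad\frac1n\ln\Phi_d(P)\leqslant-\frac{(a-\eta)^2}2+o(\eta^2)\quad(d\in\mathcal D).\tag{7}
$$

**Step 3: Balanced patterns determine the shape of $\widetilde M$.** Put $N(v)=\widetilde M(\sqrt v)-av$, so that $N(0)=N(1)=0$. For any pattern,
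$$
\sum_js_j\Delta_j=ad+2\sum_{0<j<r}s_jN(v_j).\tag{8}
$$
When $d=0$, apply Lemma 2.1 and (7) to the pattern and to its negative. This shows that (8) is $O(\eta^2)$ in absolute value.

Let $I=[1/8,3/8]$ and $x,y\in I$. The cuts $(1/2)$, $(y,\,y+1/2)$, and $(x,\,x+y,\,y+1/2)$ all have balance zero. Therefore, with uniform errors $O(\eta^2)$,
$$
N(1/2)\approx0,\qquad N(y+1/2)\approx N(y),\qquad N(x+y)\approx N(x)+N(y).
$$
It follows in turn that $N(1/4)$, $N(1/8)$, and $N(3/8)$ are $O(\eta^2)$.

For $u\in I$, let $x$ be the nearer endpoint of $I$ and let $y=2u-x\in I$. Then $2N(u)\approx N(2u)\approx N(x)+N(y)$, so $2|N(u)|\leqslant\sup_I|N|+O(\eta^2)$. Taking the supremum over $u$ gives
$$
N=O(\eta^2)\quad\text{uniformly on }I\cup(I+\tfrac12).\tag{9}
$$

**Step 4: Long runs receive too much probability.** Average (8) over the patterns (5). The result is $ad$ plus the average over $v$ of $N(v+d/2)-N(v-d/2)$. The two integrals cancel except on two intervals of length $|d|$. By (9), the result is $ad+O(\eta^3)$.

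For each of these patterns, (9) also gives $\Delta_j=a(t_j^2-t_{j-1}^2)+O(\eta^2)$. Three lengths summing to one satisfy $\sum_j\ell_j^3\geqslant1/9$, so
$$
\sum_j\frac{\Delta_j^2}{\ell_j}=a^2\Big(\frac43-\frac13\sum_j\ell_j^3\Big)+O(\eta^3)\leqslant\frac{35}{27}a^2+O(\eta^3).
$$
Lemma 2.1 and Jensen's inequality now imply
$$
\frac1n\ln\Phi_d(P)\geqslant ad-\frac38d^2-\frac{35}{54}a^2-o(\eta^2).
$$
Combining this with (7) and completing the square gives
$$
\frac{a^2}{54}+\frac{(a-\eta)^2}2\leqslant\frac38\Big(d-\frac{4a}3\Big)^2+o(\eta^2)\qquad\text{for all }d\in\mathcal D.\tag{10}
$$

If $|a|\leqslant6\eta$, choose $d$ within $\eta/20$ of $4a/3$. The left side of (10) is at least $\eta^2/56$, while the right side is at most $3\eta^2/3200+o(\eta^2)$.

If $6\eta<|a|\leqslant12\eta$, choose $d=8\eta\operatorname{sgn}(a)$. The left side is at least $25a^2/72$, while the right side is at most $a^2/6+o(\eta^2)$.

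Both cases are impossible for large $n$. $\blacksquare$

**Remark 2.3.** The order $L$ is sharp, since a prior on symmetric laws gives $\mathit{BF}_{10}\equiv1$ and has error at most $L/2$. At $L=\ln n$, every word under consideration has $\mathit{eJAB}_{10}<1$. The discrepancy of $n^c$ therefore occurs on a sample for which $\mathit{eJAB}$ favors the null.

The bound also applies to full-data Bayes factors, with any proper null prior on symmetric atomless laws, whenever the alternative marginal has a density with respect to the null marginal. Indeed, $\mathit{BF}_{10}(e)$ is the null conditional expectation of that density given $e$.

The theorem concerns the worst sample, and its constants are not explicit. It does not rule out good accuracy on typical samples. Nor does it concern Bayes factors based on $Z$ alone [10], which are the comparators used in [3].

### 2.2 The Wald Test in Logistic Regression

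The simulations in [3] show some inaccuracy for logistic regression. The nonmonotonicity of the Wald statistic found by Hauck and Donner [15] implies that no prior gives uniform accuracy there.

**Proposition 2.4.** Compare two Bernoulli samples of size $m=n/2$ by the Wald test for the log odds ratio. For all large even $n$ and any proper priors under the two hypotheses, some table with no empty cell has $|\ln\mathit{BF}_{10}-\ln\mathit{eJAB}_{10}|\geqslant0.109\,n$. A vanishing marginal likelihood counts as infinite error.

*Proof*:

Consider the tables with $k$ and $m-k$ successes, for $1\leqslant k\leqslant m-1$. The null marginal probability of a data sequence does not depend on $k$. The alternative marginal is a mixture of exponentials in $k$. Thus $\ln\mathit{BF}_{10}$ is convex in $k$ and is largest at an endpoint.

The Wald statistic is $n\,u(k/m)$, where $u(x)=x(1-x)\ln^2\{x/(1-x)\}$. The maximal error is therefore at least $(n-1)\{u(k/m)-u(1/m)\}/4$ for every $k$. The claim follows from $u(11/12)>0.439$ and $u(1/m)\to0$. $\blacksquare$

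## 3 Conclusions

In normal linear models, the finite-sample accuracy reported in [3] improves to an identity. Converting a $t$- or $F$-test $p$-value through the chi-squared quantile amounts to changing the prior, and (3) identifies the new prior. That prior is proper on the standardized effect, centered at the null, and independent of the observed responses, although it depends on the design. Up to averaging, no other formula is $g$-exact for all residual degrees of freedom.

The identity does not extend to all the tests in [3]. For the logistic Wald test, the worst-case logarithmic error is at least linear in $n$. For the signed-rank test, the smallest achievable worst-case error over $W\leqslant L$ has order $L$ for $\ln n\leqslant L\leqslant n$, even with exact $p$-values and unrestricted nonparametric priors.

## References

[1] H. Jeffreys. Some tests of significance, treated by the theory of probability. *Mathematical Proceedings of the Cambridge Philosophical Society*, 31:203–222, 1935.

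[2] E.-J. Wagenmakers. Approximate objective Bayes factors from $p$-values and sample size: The $3p\sqrt n$ rule. *PsyArXiv*, 2022.

[3] P. Velidi, Z. Wei, S. N. Kalaria, Y. Liu, C. M. Laumont, B. H. Nelson, and F. S. Nathoo. Generalized Jeffreys's approximate objective Bayes factor: Model-selection consistency, finite-sample accuracy, and detecting the type I errors in 71,126 clinical trial findings. arXiv:2510.10358, 2025.

[4] V. E. Johnson. Bayes factors based on test statistics. *Journal of the Royal Statistical Society B*, 67:689–701, 2005.

[5] D. R. Bickel. A small-sample Bayesian information criterion that does not overstate the evidence, with an application to calibrating $p$-values from likelihood-ratio tests. *Statistical Papers*, 66(3), 2025.

[6] F. Aust, S. Pawel, and E.-J. Wagenmakers. Extracting Bayesian evidence from frequentist $p$-values. arXiv:2607.12132, 2026.

[7] F. Liang, R. Paulo, G. Molina, M. A. Clyde, and J. O. Berger. Mixtures of $g$ priors for Bayesian variable selection. *Journal of the American Statistical Association*, 103:410–423, 2008.

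[8] Y. Maruyama and E. I. George. Fully Bayes factors with a generalized $g$-prior. *Annals of Statistics*, 39:2740–2765, 2011.

[9] L. Held and M. Ott. How the maximal evidence of $p$-values against point null hypotheses depends on sample size. *The American Statistician*, 70:335–341, 2016.

[10] Y. Yuan and V. E. Johnson. Bayesian hypothesis tests using nonparametric statistics. *Statistica Sinica*, 18:1185–1200, 2008.

[11] J. van Doorn, A. Ly, M. Marsman, and E.-J. Wagenmakers. Bayesian rank-based hypothesis testing for the rank sum test, the signed rank test, and Spearman's $\rho$. *Journal of Applied Statistics*, 47:2984–3006, 2020.

[12] T. Sellke, M. J. Bayarri, and J. O. Berger. Calibration of $p$ values for testing precise null hypotheses. *The American Statistician*, 55:62–71, 2001.

[13] G. Shafer, A. Shen, N. Vereshchagin, and V. Vovk. Test martingales, Bayes factors and $p$-values. *Statistical Science*, 26:84–101, 2011.

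[14] D. L. Wallace. Bounds on normal approximations to Student's and the chi-square distributions. *Annals of Mathematical Statistics*, 30:1121–1130, 1959.

[15] W. W. Hauck and A. Donner. Wald's test as applied to hypotheses in logit analysis. *Journal of the American Statistical Association*, 72:851–853, 1977.

[16] D. A. Brannan, J. G. Clunie, and W. E. Kirwan. On the coefficient problem for functions of bounded boundary rotation. *Annales Academiae Scientiarum Fennicae, Series A I*, 523, 1973.

[17] J.-G. Liu and R. L. Pego. On generating functions of Hausdorff moment sequences. *Transactions of the American Mathematical Society*, 368:8499–8518, 2016.

## Appendix A: Proofs of the Lemmas

**Proof of Lemma 1.2.** We follow the quantile map as $b$ increases, in the manner of a Loewner flow. Assume first that $\alpha+\beta>1$.

*The flow.* The density of $G_b$ is proportional to
$$
f_b(w)=(1-e^{-w})^{\alpha-1}e^{-bw}=w^{\alpha-1}h_b(w),
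$$
where $h_b$ is holomorphic and zero-free on $|\operatorname{Im}w|<2\pi$. Let $m_b$ be the mean of $G_b$. The derivative in $b$ of the logarithm of the normalized density is $m_b-w$. Differentiating $G_b(T_b)=G_\beta$ shows that $T_b=G_b^{-1}\circ G_\beta$ solves
$$
\partial_bT_b=V_b(T_b),\qquad T_\beta(w)=w,\qquad V_b(w)=\frac1{f_b(w)}\int_0^w(t-m_b)f_b(t)\,dt.\tag{11}
$$
Since the integral over $(0,\infty)$ vanishes, $V_b$ has two expressions:
$$
V_b(w)=w\int_0^1(sw-m_b)\,s^{\alpha-1}\frac{h_b(sw)}{h_b(w)}\,ds=-\int_0^\infty(w+t-m_b)\frac{f_b(w+t)}{f_b(w)}\,dt.\tag{12}
$$
The first is holomorphic on $|\operatorname{Im}w|<2\pi$, real on $\mathbb R$, and jointly continuous in $(b,w)$. By analytic continuation, the second agrees with it on this strip with $(-\infty,0]$ removed.

*Growth.* We claim that $|V_b(w)|\leqslant C(1+|w|)$ on $|\operatorname{Im}w|\leqslant\pi$, locally uniformly in $b\geqslant\beta$. For $\operatorname{Re}w\geqslant1$, this follows from the second expression and $|f_b(w+t)/f_b(w)|\leqslant Ce^{-bt}$. The region $0\leqslant\operatorname{Re}w\leqslant1$ is compact.

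For $u=-\operatorname{Re}w\geqslant0$, we have $|h_b(w)|\asymp e^{(\alpha+b-1)u}(1+u)^{1-\alpha}$. Since $s(1+u)/(1+su)\in[s,1]$ and $\alpha\geqslant1/2$, the first expression gives
$$
|V_b(w)|\leqslant C(1+u)^2\int_0^1s^{-1/2}e^{-(\alpha+b-1)(1-s)u}\,ds\leqslant C'(1+u).
$$

*Boundary values.* At $w=r+i\pi$, the ratio $f_b(w+t)/f_b(w)$ equals $\rho(t)^{\alpha-1}e^{-bt}$, where
$$
\rho(t)=\frac{1+e^{-r-t}}{1+e^{-r}}\in[e^{-t},1].
$$
This ratio is real and at least $e^{-(\alpha+b)t}$. By (12), $\operatorname{Im}V_b(r+i\pi)\leqslant-\pi/(\alpha+b)$.

The harmonic function $\operatorname{Im}V_b(w)+\operatorname{Im}w/(\alpha+b)$ is therefore nonpositive on both edges of $0\leqslant\operatorname{Im}w\leqslant\pi$, and it grows at most linearly. The Phragmén–Lindelöf principle gives
$$
\operatorname{Im}V_b(w)\leqslant-\frac{\operatorname{Im}w}{\alpha+b}\qquad\text{for }0\leqslant\operatorname{Im}w\leqslant\pi.\tag{13}
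$$

*Complex initial values.* Solve (11) from any $w$ with $0<\operatorname{Im}w<\pi$. Real solutions remain real, so by uniqueness this solution cannot reach the real axis. By (13), $(\alpha+b)\operatorname{Im}T_b(w)$ is nonincreasing in $b$. The solution thus stays in the strip, and linear growth makes it exist for all $b\geqslant\beta$.

Real initial values also give global solutions, and the lower half-strip follows by conjugation. The solutions depend holomorphically on $w$, and $T_b(0)=0$ because $V_b(0)=0$. This proves the lemma for finite $b$.

*Limiting cases.* Holomorphic functions on the strip that vanish at zero and have uniformly bounded imaginary parts form a normal family. The stated properties therefore pass to pointwise limits on $(0,\infty)$. If $w_b\sim G_b$, then $(\alpha+b)w_b\overset D\to\operatorname{Gamma}(\alpha,1)$, so $Y_b\to Y_\infty$ pointwise. The remaining case $\alpha=\beta=1/2$ follows by letting $\beta\downarrow1/2$. $\blacksquare$

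**Proof of Lemma 1.3.** We adapt the extreme-point argument that Brannan, Clunie, and Kirwan [16] used for functions on the disk.

Let $\mathcal K$ be the class of functions satisfying the hypotheses. By the classical Pick-function representation (see [17]), $f\in\mathcal K$ if and only if
$$
f(x)=\int_{[0,1]}(1-sx)^{-1}\rho(ds)
$$
for a probability measure $\rho$, which is unique. Hence $\mathcal K$ is convex and compact in the topology of locally uniform convergence. Its members omit $(-\infty,0]$, so their principal powers are defined. The hypotheses show that $\mathcal K$ is also closed under weighted geometric means.

The set $\mathcal K^\kappa=\{f^\kappa:f\in\mathcal K\}$ is compact, and so is its closed convex hull $\mathcal C$. By Milman's theorem, every extreme point of $\mathcal C$ has the form $f^\kappa$ with $f\in\mathcal K$.

If the measure $\rho$ of $f$ is not a point mass, write $f=(f_1+f_2)/2$ with distinct $f_1,f_2\in\mathcal K$. Then
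$$
f^\kappa=\tfrac12\big(f^{1-1/\kappa}f_1^{1/\kappa}\big)^\kappa+\tfrac12\big(f^{1-1/\kappa}f_2^{1/\kappa}\big)^\kappa
$$
is the midpoint of two distinct members of $\mathcal K^\kappa$. Every extreme point of $\mathcal C$ is therefore of the form $(1-sx)^{-\kappa}$. The mixtures of these functions form a compact convex set, which contains $\mathcal C$ by the Krein–Milman theorem. $\blacksquare$

**Proof of Lemma 2.1.** Set $U_{(0)}=0$ and $U_{(n+1)}=1$, and define
$$
n_j=k_j-k_{j-1}-1,\qquad\ell_j^*=U_{(k_j)}-U_{(k_{j-1})},\qquad\Delta_j^*=M(U_{(k_j)})-M(U_{(k_{j-1})}).
$$
Condition on these order statistics. The $n_j$ observations strictly inside the $j$th interval then form an independent sample from that interval. Each has sign $s_j$ with probability $(1+s_j\Delta_j^*/\ell_j^*)/2$. Thus
$$
\bar b_P=\mathbb E\prod_j\Big(1+\frac{s_j\Delta_j^*}{\ell_j^*}\Big)^{n_j}.
$$

We have $\mathbb E\Delta_j^*=\Delta_j$. Since $M$ is 1-Lipschitz, both $\mathbb E|\ell_j^*-\ell_j|$ and $\mathbb E|\Delta_j^*-\Delta_j|$ are $O(n^{-1/2})=o(\eta)$.

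The event $E=\{\min_j\ell_j^*\geqslant1/40\}$ fails with probability exponentially small in $n$. On $E$, a Taylor expansion gives
$$
\frac1n\sum_jn_j\ln\Big(1+\frac{s_j\Delta_j^*}{\ell_j^*}\Big)=\sum_j\Big(s_j\Delta_j^*-\frac{\Delta_j^2}{2\ell_j}\Big)+O\Big(\eta^3+\frac\eta n+\eta\sum_j\big(|\ell_j^*-\ell_j|+|\Delta_j^*-\Delta_j|\big)\Big).
$$
Restrict the expectation for $\bar b_P$ to $E$, and apply Jensen's inequality conditionally on $E$. The remainder has mean $o(\eta^2)$, and the conditioning contributes an exponentially small error. All bounds are uniform over patterns. $\blacksquare$
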